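\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\BE}{\mathcal{E}_B}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gen}{\pi_{\mathrm{gen}}}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1}}

\title{Optimistic Posterior Sampling for Model-based RL:\\
A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{AZ22}, which bounds the
regret of model-based optimistic posterior sampling in terms of a Hellinger
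decoupling coefficient. We linearize the logarithm of the posterior's
normalizer before taking any expectation. This reduces the statistical analysis
to a calculation about one model and one transition, which uses only the AM--GM
inequality and a quadratic bound on the exponential. We recover the theorem for
the same algorithm and parameters, with arbitrary priors, and improve two of
its constants.
\end{abstract}

\section{Introduction}

A model-based RL agent has to learn its environment from data that its own
decisions produce. Optimistic posterior sampling does this with one rule:
weight each model by how well it explains the data and by how much reward it
promises, then act on models drawn according to these weights. \citet{AZ22}
proved that this algorithm, called MOPS, has small regret whenever a decoupling
coefficient is small. Their theorem covers linear MDPs, problems of low witness
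rank and kernelized nonlinear regulators, among others.

Most of the work in their proof goes into showing that the posterior learns.
They study an exponential moment taken jointly over the posterior and the data,
split it into optimism, reward and transition terms, and estimate each term
separately. This analysis takes eight lemmas.

In this paper we avoid estimating any exponential moment over the posterior.
Let $W_t(M)$ be the factor by which round $t$ multiplies the weight of model
$M$, and let $p_t$ be the posterior. If $q$ is the prior $p_0$ conditioned on a
set $B$, then on every run
\begin{equation}
\ln p_0(B)+\sum_{t=1}^T\E_{M\sim q}\ln W_t(M)
\;\le\;\sum_{t=1}^T\E_{M\sim p_t}\big[W_t(M)-1\big].
\label{eq:path}
\end{equation}
This is the familiar potential inequality for exponential weights. Both sides
are plain averages over models, so it is enough to know the means of $W_t(M)$
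and $\ln W_t(M)$ for one fixed $M$. Working in this order has three benefits.
\begin{itemize}
\item For a fixed model the optimism bonus is a constant, and it factors out of
the expectation. The three-way H\"older split is not needed.
\item With the bonus out of the way, the reward term can be controlled by its
first two moments. Neither use of Hoeffding's lemma is needed.
\item Each side of \eqref{eq:path} follows in one line from the definition of
the posterior. Its variational characterization is not needed.
\end{itemize}
The resulting online analysis has one lemma. Beyond Jensen's inequality and
elementary calculus, the only inequality we quote is Pinsker's.

\section{Related work}

\mypar{Exponential weights.}
Bounding a total weight from above and below is the method of \citet{LW94} and
\citet{FS97}. Pairing $\ln y\le y-1$ with a quadratic bound on $e^z$ is standard
in that literature \citep[e.g.][]{ACFS02}. The link between tempered
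likelihoods and Hellinger distance is also classical \citep[see][]{Zhang06}.

\mypar{Optimistic posteriors in bandits.}
The value bonus and the decoupling method are due to \citet{Zhang22}.
\citet{NPS24} and \citet{SFN25} use such posteriors for information-directed
sampling, and the latter again separate optimism from likelihood by H\"older's
inequality. Close in spirit to our argument is that of \citet{LZG26}, who obtain
tail bounds by controlling the conditional mean of the ratio of successive
normalizers. Like us, they average over the reward noise first, and they treat
the prior by restriction and Jensen's inequality. Their setting has no
transitions, and they work from a sub-Gaussian moment bound.

\mypar{Optimistic posteriors in RL.}
\citet{CMB22} analyze a version of MOPS that updates on whole trajectories, over
a finite class or a finite cover. \citet{Zhong22} use a bonus that does not
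accumulate over rounds, together with an eluder-type condition. \citet{FGQRS22}
combine optimistic estimation with the decision-estimation coefficient. These
results concern other algorithms or hypotheses than the theorem proved here.

\mypar{Relationship with \citet{AZ22}.}
The algorithm, the definitions and the theorem are theirs. So is the reduction
from regret to online estimation (Proposition~\ref{prop:dec}), which is already
short and which we reprove for completeness. We also keep their use of
Pinsker's inequality to compare the values of nearby models. Our contribution
is the proof of the online estimation bound (Proposition~\ref{prop:online}),
which replaces their Appendix~B.

\section{Setting and Preliminaries}

An episode starts from a context $x^1\sim\mathcal D$ and lasts $H$ steps. At
step $h\in[H]=\{1,\dots,H\}$ the agent sees a state $x^h$, which records $x^1$,
and picks an action $a^h$. Given the past, the reward $r^h\in[0,1]$ has mean
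$R^h_\star(x^h,a^h)$ and the next state has law $P^h_\star(\cdot\mid x^h,a^h)$.
The reward and the next state may be dependent. We write $V^\pi(x^1)$ for the
expected total reward of a policy $\pi$, and $\E^\pi$ for expectation when $\pi$
is run in this environment from a given $x^1$.

The agent has a class $\cM$ of models $M=(P_M,R_M)$. Model $M$ has optimal value
functions $Q^h_M=R^h_M+P^h_MV^{h+1}_M$ and $V^h_M=\max_aQ^h_M(\cdot,a)$, with
$V_M^{H+1}=0$ and $V_M=V_M^1$. Mean rewards $R_M^h$ and values $V_M^h$ lie in
$[0,1]$.\footnote{The range of $R_M^h$ is implicit in \citet{AZ22}, whose
analysis of the reward term also uses it.} The sets of states, actions and
models may all be infinite. All functions are taken to be measurable, and
likelihoods are densities with respect to a common reference measure.

\begin{assumption}[Realizability]\label{ass:real}
The true model $M_\star=(P_\star,R_\star)$ belongs to $\cM$.
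\end{assumption}

\begin{assumption}[Planning oracle]\label{ass:plan}
For each $M\in\cM$, the agent can compute the optimal policy $\pi_M$, which is
greedy for $Q_M$.
\end{assumption}

Let $\pi_\star$ and $V_\star$ be the optimal policy and value of $M_\star$, and
put $\Delta V_M=V_M-V_\star\in[-1,1]$. The Bellman error of $M$ is
\begin{equation}
\BE(M,x^h,a^h)=\big(Q^h_M-R^h_\star-P^h_\star V^{h+1}_M\big)(x^h,a^h)
=\big(R^h_M-R^h_\star+(P^h_M-P^h_\star)V^{h+1}_M\big)(x^h,a^h).
\label{eq:be}
\end{equation}
We state the simulation lemma \citep[see][]{Sun19} for an arbitrary policy, so
that it serves both for $\pi_M$ and for $\pi_\star$.

\begin{lemma}[Simulation]\label{lem:sim}
For all $M$, $\pi$ and $x^1$, we have
$\sum_{h=1}^H\E^\pi\BE(M,x^h,a^h)\le V_M(x^1)-V^\pi(x^1)$, with equality when
$\pi=\pi_M$.
\end{lemma}

\begin{proof}
We have $Q^h_M(x^h,a^h)\le V^h_M(x^h)$, with equality under $\pi_M$. So the
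$h$th term is at most $\E^\pi[V^h_M(x^h)-V^{h+1}_M(x^{h+1})-r^h]$, again with
equality under $\pi_M$. Sum over $h$.
\end{proof}

We use $\KL(P\|Q)=\E_P\ln(dP/dQ)$ and
$D_H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2=2-2\int\sqrt{dP\,dQ}$.\footnote{The
formula for $D_H$ in \citet{AZ22} integrates only where $dP>0$. It is never
larger than ours, so their decoupling hypothesis implies the one below.} The
error of a model at $(x,a)$ is measured in two ways:
\begin{align*}
\ell^h(M,x,a)&=D_H\big(P^h_M(\cdot\mid x,a),P^h_\star(\cdot\mid x,a)\big)^2
+\big(R^h_M(x,a)-R^h_\star(x,a)\big)^2,\\
\tilde\ell^h(M,x,a)&=\KL\big(P^h_\star(\cdot\mid x,a)\,\|\,P^h_M(\cdot\mid x,a)\big)
+\big(R^h_M(x,a)-R^h_\star(x,a)\big)^2.
\end{align*}
Note that $0\le\ell^h\le3$. Pinsker's inequality \citep[Lemma 2.5]{Tsy09} gives
$|\E_Pf-\E_Qf|\le\sqrt{\KL(P\|Q)/2}$ for every $f$ with values in $[0,1]$.

\section{Model-based Optimistic Posterior Sampling}

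MOPS takes a prior $p_0$ on $\cM$, parameters $\eta,\eta',\gamma>0$, and a policy
generator $\gen$. The generator turns a step $h$ and a distribution $p$ on $\cM$
into a possibly randomized policy. For example, it may draw $M\sim p$ and follow
$\pi_M$. Round $t=1,\dots,T$ proceeds as follows.
\begin{enumerate}
\item Form the posterior
$p_t(dM)\propto p_0(dM)\exp\big(\sum_{s<t}[\gamma V_M(x^1_s)+L_s(M)]\big)$.
\item Receive $x^1_t$, and independently draw $h_t$ uniformly from $[H]$.
\item Run $\gen(h_t,p_t)$ through step $h_t$. Let $(x_t,a_t,r_t,x'_t)$ be the
state, action, reward and next state at that step.
\item Set
$L_t(M)=-\eta\,(R^{h_t}_M(x_t,a_t)-r_t)^2+\eta'\ln P^{h_t}_M(x'_t\mid x_t,a_t)$.
\end{enumerate}
We abbreviate $\ell_t(M)=\ell^{h_t}(M,x_t,a_t)$ and
$\tilde\ell_t(M)=\tilde\ell^{h_t}(M,x_t,a_t)$.

\mypar{Multiplicative form.}
Factors that do not depend on $M$ cancel in the posterior. Hence
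\begin{equation}
p_t(dM)\propto p_0(dM)\prod_{s<t}W_s(M),\qquad
W_t(M)=\exp\big(\gamma\Delta V_M(x^1_t)+L_t(M)-L_t(M_\star)\big).
\label{eq:W}
\end{equation}

\section{Main Result}

The theorem involves two quantities from \citet{AZ22}. The first compares the
Bellman error of a model under its own policy with its estimation error under
the policy that collects the data. The second measures the prior mass near the
truth.

\begin{definition}[Hellinger decoupling]\label{def:dc}
For $\epsilon>0$ and $\alpha\in(0,1]$, let $\dc^h(\epsilon,p,\pi,\alpha)$ be the
least $c\ge0$ such that, from every context $x^1$,
\[
\E_{M\sim p}\E^{\pi_M}\BE(M,x^h,a^h)\le
\Big(c\;\E_{M\sim p}\E^{\pi}\ell^h(M,x^h,a^h)\Big)^\alpha+\epsilon .
\]
\end{definition}

\begin{definition}[Prior mass]\label{def:omega}
Let $\cM(\rho)=\{M:\sup_{h,x,a}\tilde\ell^h(M,x,a)\le\rho^2\}$ and
$\omega(n,p_0)=\inf_{\rho>0}\,[\,n\rho-\ln p_0(\cM(\rho))\,]$.
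\end{definition}

\begin{theorem}[Regret under decoupling]\label{thm:main}
Let Assumptions~\ref{ass:real} and~\ref{ass:plan} hold, and run MOPS with
$\eta=\eta'=1/6$ and $0<\gamma\le1/2$. Suppose that
$\dc^h(\epsilon,p,\gen(h,p),\alpha)\le\dc^h(\epsilon,\alpha)$ for all $h$ and
$p$. Put\footnote{At $\alpha=1$ we read $C$ as a limit with the numbers $\dc^h$
held fixed. It equals $H\epsilon$ if $20H\gamma\max_h\dc^h\le1$, and is infinite
otherwise.}
\[
\dc(\epsilon,\alpha)=\Big(\frac1H\sum_{h=1}^H
\dc^h(\epsilon,\alpha)^{\frac\alpha{1-\alpha}}\Big)^{\frac{1-\alpha}\alpha},
\qquad
C=H\Big[\epsilon+(1-\alpha)\big(20H\gamma\alpha\,
\dc(\epsilon,\alpha)\big)^{\frac\alpha{1-\alpha}}\Big].
\]
Then
\[
\sum_{t=1}^T\E\Big[V_\star(x^1_t)-\E_{M\sim p_t}V^{\pi_M}(x^1_t)\Big]
\le\frac{\omega(2HT,p_0)}\gamma+\gamma T+CT .
\]
The same bound holds with $V_M$ in place of $V^{\pi_M}$.
\end{theorem}

Theorem~1 of \citet{AZ22} has the same term $CT$, but has $\omega(3HT,p_0)$ and
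$2\gamma T$ in the first two terms. It follows from ours because $\omega$ is
nondecreasing in its first argument. Their statement is printed with the
predicted value $V_M$, whereas their proof treats the true value $V^{\pi_M}$,
which is why we prove both versions. Their bounds on the decoupling coefficient
for particular MDP classes can be substituted as before.

As an illustration, a uniform prior on a finite class has $\omega\le\ln|\cM|$.
For $\alpha=1/2$ the regret is then at most
$\gamma^{-1}\ln|\cM|+\gamma T\big(1+5H^2\dc(\epsilon,1/2)\big)+HT\epsilon$.

\subsection*{Proof of Theorem~\ref{thm:main}}

We may assume that the right-hand side is finite. Define the optimistic
estimation error of round $t$ by
\[
e_t=\E\,\E_{M\sim p_t}\Big[\frac{\ell_t(M)}{20\gamma}-\Delta V_M(x^1_t)\Big].
\]
Decoupling bounds the regret by this error, as we verify in
Appendix~\ref{app:dec}.

\begin{proposition}[From regret to estimation]\label{prop:dec}
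In the setting of Theorem~\ref{thm:main}, every round satisfies
$\E[V_\star(x^1_t)-\E_{M\sim p_t}V^{\pi_M}(x^1_t)]\le e_t+C$.
\end{proposition}

A round with large $e_t$ shrinks the total weight of the models on average,
while models near $M_\star$ lose little weight. So there cannot be many such
rounds. Appendix~\ref{app:online} proves this in the following form.

\begin{proposition}[Total estimation error]\label{prop:online}
For $\eta=\eta'=1/6$, $0<\gamma\le1/2$ and any policy generator,
$\gamma\sum_{t=1}^Te_t\le\omega(2HT,p_0)+\gamma^2T$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sum Proposition~\ref{prop:dec} over $t$ and apply Proposition~\ref{prop:online}.
For the version with $V_M$, use instead
$\E[V_\star(x^1_t)-\E_{M\sim p_t}V_M(x^1_t)]\le e_t$, which holds because
$\ell_t\ge0$.
\end{proof}

\section{Conclusion}

The guarantee for MOPS rests on two means, those of a single weight update and
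of its logarithm. Both are computed after the context and the action are fixed.
The proof therefore also applies when an adversary chooses each context from
the earlier rounds. It would be interesting to know whether model-free
posterior sampling, whose loss involves a second function class, admits an
equally short analysis.

\appendix

\section{Proof of Proposition~\ref{prop:dec}}\label{app:dec}

Condition on the earlier rounds and on $x^1_t$, and let
$y_h=\E_{M\sim p_t}\E^{\gen(h,p_t)}\ell^h(M,x^h,a^h)$. Lemma~\ref{lem:sim} with
$\pi=\pi_M$ and Definition~\ref{def:dc} give
\[
\E_{M\sim p_t}\big[V_M(x^1_t)-V^{\pi_M}(x^1_t)\big]
\le\sum_{h=1}^H\Big[\big(\dc^h(\epsilon,\alpha)\,y_h\big)^\alpha+\epsilon\Big]
\le\frac1{20\gamma}\cdot\frac1H\sum_{h=1}^Hy_h+C .
\]
The last step is the weighted AM--GM inequality
$(cy)^\alpha\le y/\lambda+(1-\alpha)(\lambda\alpha c)^{\alpha/(1-\alpha)}$, or
its limit if $\alpha=1$, with $\lambda=20H\gamma$. Since $h_t$ is uniform,
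$\frac1H\sum_hy_h$ is the conditional mean of $\E_{M\sim p_t}\ell_t(M)$.
Subtract $\E_{M\sim p_t}\Delta V_M(x^1_t)$ from both sides and take
expectations. \qed

\section{Analysis of online learning}\label{app:online}

Let $\E_t$ be the expectation over $(r_t,x'_t)$ given everything that precedes
them. This conditioning fixes $p_t$, $x^1_t$, $h_t$, $x_t$ and $a_t$.

\begin{lemma}[One model, one transition]\label{lem:one}
For $\eta=\eta'=1/6$, $0<\gamma\le1/2$ and each fixed $M$,
\[
\E_t\ln W_t(M)=\gamma\Delta V_M(x^1_t)-\frac{\tilde\ell_t(M)}6,
\qquad
\E_tW_t(M)-1\le\gamma\Delta V_M(x^1_t)-\frac{\ell_t(M)}{20}+\gamma^2 .
\]
\end{lemma}

\begin{proof}
Suppress the arguments $h_t,x_t,a_t$, and write
\[
g=\gamma\Delta V_M(x^1_t),\qquad u=\frac{P_M(x'_t)}{P_\star(x'_t)},\qquad
\delta=R_M-R_\star,\qquad \xi=(R_M-r_t)^2-(R_\star-r_t)^2 .
\]
Then $W_t(M)=e^g\,u^{1/6}e^{-\xi/6}$, with $|g|\le\gamma$ and
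$|\delta|,|\xi|\le1$. Since $\xi=\delta^2+2\delta(R_\star-r_t)$ and $r_t$ has
variance at most $1/4$,
\[
\E_t\xi=\delta^2,\qquad \E_t\xi^2\le\delta^4+\delta^2\le2\delta^2 .
\]
By definition, $\E_t\ln u=-\KL(P_\star\|P_M)$ and
$\E_t\sqrt u=1-\frac12D_H(P_M,P_\star)^2$. The first claim follows.

For the second, apply AM--GM to the three numbers $\sqrt u$, $e^{-\xi/4}$,
$e^{-\xi/4}$, and then use $e^z\le1+z+z^2$ for $|z|\le1$:
\[
\E_t\big[u^{1/6}e^{-\xi/6}\big]
\le\frac13\,\E_t\Big[\sqrt u+2\Big(1-\frac\xi4+\frac{\xi^2}{16}\Big)\Big]
\le1-\frac{D_H(P_M,P_\star)^2}6-\frac{\delta^2}{12}
\le1-\frac{\ell_t(M)}{12}.
\]
Thus $\E_tW_t(M)\le e^g-e^g\ell_t(M)/12$. Use $e^g\le1+g+\gamma^2$ in the first
term and $e^g\ge e^{-1/2}>3/5$ in the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:online}]
Fix $\rho>0$ such that $B=\cM(\rho)$ has positive prior mass. By
Definition~\ref{def:omega}, it suffices to show that
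\begin{equation}
\gamma\sum_{t=1}^Te_t\le2HT\rho-\ln p_0(B)+\gamma^2T .
\label{eq:goal}
\end{equation}
Since $\gamma e_t\le\frac3{20}+\frac12<1$, we may assume $\rho\le1$.

Let $M\in B$. By \eqref{eq:be} and Pinsker's inequality, its Bellman error is at
least $-2\rho$ everywhere. Lemma~\ref{lem:sim} with $\pi=\pi_\star$ gives
$\Delta V_M\ge-2H\rho$. Hence, by Lemma~\ref{lem:one},
\begin{equation}
\E_t\ln W_t(M)\ge-2\gamma H\rho-\rho^2/6\ge-2H\rho .
\label{eq:good}
\end{equation}

Now let $q=p_0(\cdot\mid B)$ and $Z_t=\E_{M\sim p_0}\prod_{s\le t}W_s(M)$. By
\eqref{eq:W}, $Z_t/Z_{t-1}=\E_{M\sim p_t}W_t(M)$, and $Z_0=1$.\footnote{By
Lemma~\ref{lem:one}, $\E_tW_t(M)\le2$ for all $M$. Together with
\eqref{eq:good}, this bounds $\E_t|\ln W_t(M)|$ uniformly on $B$. So
$0<Z_t<\infty$ almost surely, by induction on $t$, and Fubini's theorem applies
to both sides of \eqref{eq:path}.} Therefore
\[
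\ln p_0(B)+\sum_{t=1}^T\E_{M\sim q}\ln W_t(M)
\;\le\;\ln Z_T
\;=\;\sum_{t=1}^T\ln\E_{M\sim p_t}W_t(M)
\;\le\;\sum_{t=1}^T\E_{M\sim p_t}\big[W_t(M)-1\big].
\]
The first step restricts the integral $Z_T$ to $B$ and applies Jensen's
inequality, and the last is $\ln y\le y-1$. This proves \eqref{eq:path}.

Take expectations. By \eqref{eq:good}, the left side has mean at least
$\ln p_0(B)-2HT\rho$. By Lemma~\ref{lem:one}, the right side has mean at most
$\gamma^2T-\gamma\sum_te_t$. Comparing the two gives \eqref{eq:goal}.
\end{proof}

\end{document}
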